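\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,geometry,enumitem,hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tstar}{\theta^{\star}}
\newcommand{\that}{\hat{\theta}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{definition}{Definition}

\title{\textbf{Non-Bayesian Social Learning with Dual Aggregation Rules:\\
Different Speeds, the Same Error Exponent}}
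\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people pool opinions, some lean toward the neighbors most convinced of a hypothesis and others toward those who doubt it most. In non-Bayesian social learning, passing from an aggregation rule to its dual exchanges these attitudes and can change the almost sure learning rate drastically: the harmonic rule is fast, while its dual, the DeGroot rule, is slow. We ask which of two dual societies is more likely to be wrong at a given date. With two states, we show that on the exponential scale neither is. This holds on every strongly connected network with persistent attention, for heterogeneous rules whose curvature has one sign. It extends to time-varying rules when the dual society follows the schedule backwards. In the limit of weak signals the error probabilities themselves coincide, whatever the signs of the curvatures. As a consequence, the harmonic rule shares with DeGroot the lowest error exponent of all admissible rules, and equally informed agents who use it err exponentially more often than they would alone. We also find the exact decay of the error probability when attention to neighbors vanishes. One uninformed agent then makes it sub-exponential, even under rules whose beliefs converge at least at the rate of the best informed agent.
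\end{abstract}

\noindent\textbf{Keywords:} Non-Bayesian social learning, error exponent, dual aggregation function, time reversal.

\section{Introduction}

A committee, a market or a network of sensors usually has to act before its uncertainty is resolved. Its members collect evidence, exchange opinions, and at some date choose the hypothesis they find most plausible. The quality of this process can be measured in two ways. The \emph{learning rate} is the speed at which a false belief decays along a typical history. The \emph{error probability} is the chance that a false hypothesis is ahead when the decision is taken. The first describes how confident the group becomes, and the second how often it is wrong.

In non-Bayesian social learning, each agent pools the current beliefs of her neighbors by a simple rule and then applies Bayes' formula to her own signal. The approach goes back to DeGroot \cite{degroot} and Jadbabaie et al.\ \cite{jadbabaie}. Molavi, Tahbaz-Salehi and Jadbabaie \cite{molavi} identified the logarithmic curvature of the rule as the quantity that governs learning. Oukaci, Rodr\'iguez Farr\'es and Cerquides \cite{source} recently proved almost sure learning for heterogeneous and time-varying rules with curvature in $[-1,1]$.

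They also noted that this class has a symmetry. Each rule $\psi$ has a dual $\psi^\dagger(z)=1/\psi(1/z)$, with the same trust weights and the opposite curvature. In terms of learning rates, the two are far apart. Within the constant elasticity of substitution (CES) family, and with vanishing attention to neighbors, negative curvature gives everyone at least the rate of the best informed agent, and positive curvature at most the rate of the least informed one \cite[Corollaries 1 and 2]{source}. On this basis, it is conjectured in \cite{source} that networks should use the harmonic rule with vanishing attention.

We ask whether the faster of two dual societies makes fewer mistakes. It does not, for the following reason. Negative curvature reinforces the prevailing opinion, whether it is true or false, while positive curvature erodes it. A society with negative curvature that is wrong therefore moves toward the truth exactly as slowly as its dual does when it is right. An erroneous history of one society, played backwards, is then close to an erroneous history of the other.

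We work with two states throughout. Our contributions are the following.

\begin{itemize}
\item We prove that a heterogeneous, time-varying society whose curvature has one sign, and the dual society following the schedule backwards, have the same error probability up to a sub-exponential factor (Theorem~\ref{thm:mirror}). For fixed rules we identify the common exponent (Theorem~\ref{thm:exponent}).

\item We show that, for given trust weights, the harmonic and DeGroot rules are jointly the least reliable of all admissible rules. Their exponent is strictly below a weighted average of the exponents that the agents achieve in isolation (Theorem~\ref{thm:worst}).

\item We determine the decay of the error probability under vanishing attention, including the exact constant in the sub-exponential regime caused by uninformed agents. The answer is again independent of the sign of the curvature (Theorem~\ref{thm:vanishing}).

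\item We show that, in the limit of weak signals, the symmetry is an equality of probabilities and needs no sign condition (Theorem~\ref{thm:weak}).
\end{itemize}

The paper is connected to several lines of work. On learning rates, Kayaalp et al.\ \cite{kayaalp} express the rate of arithmetic pooling as a Lyapunov exponent and show that geometric pooling is faster. Mitra, Richards and Sundaram \cite{mitra} reach the rate of the best agent with a rule based on minima, and \cite{source} obtains the same effect from negative curvature. These results concern typical histories.

Error probabilities are best understood for log-linear pooling, where log-odds are weighted sums of independent terms. Large deviations were studied by Lalitha, Javidi and Sarwate \cite{lalitha}, and finer comparisons with a centralized observer are made in \cite{huang,scala,carpentiero}. The closest work in spirit is that of Scala et al.\ \cite{scala}, who show that a larger rejection rate need not mean a smaller error probability. That general warning is theirs. We add an exact invariance for nonlinear rules, which to our knowledge is new.

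Finally, the idea of inverting a monotone random map and reversing time comes from Siegmund's duality \cite{siegmund}, in the pathwise form of Clifford and Sudbury \cite{clifford}. That duality concerns totally ordered state spaces. Beliefs on a network are multidimensional, and the dual rule is not the inverse of the original one, so the main work is to show that an approximate duality survives. Under vanishing attention we bound the dynamics along a single walk, as is done for populations with rare migration in \cite{steinsaltz}.

Section~\ref{sec:model} presents the model. Section~\ref{sec:mirror} contains the mirror theorem and its consequences, and Section~\ref{sec:limits} treats vanishing attention and weak signals. Section~\ref{sec:examples} gives examples, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude. The proofs are in Appendices~\ref{app:one} and~\ref{app:two}.

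\section{Model}\label{sec:model}

We use the model of \cite{source} with two states.

\subsection{Mathematical Setup}

The agents $\cN=\{1,\dots,n\}$, $n\ge2$, are the nodes of a directed graph, and $\cN_i$ consists of $i$ and the agents she listens to. The true state is $\tstar$ and the false one is $\that$. In state $\theta$, agent $i$ receives signals $\omega_{i,t}$ with law $\ell_i^\theta$ on a finite set. We write $\P$ and $\E$ for probability and expectation in the true state. Given a deterministic rule $\psi_{i,t}:(0,\infty)^n\to(0,\infty)$, she updates her belief by
\[
\mu_{i,t+1}(\theta)\;\propto\;\psi_{i,t}\bigl(\mu_{1,t}(\theta),\dots,\mu_{n,t}(\theta)\bigr)\,\ell_i^\theta(\omega_{i,t+1}).
\]
The log-odds and the log-likelihood ratios are
\[
x_{i,t}:=\log\frac{\mu_{i,t}(\tstar)}{\mu_{i,t}(\that)},\qquad
y_{i,t}:=\log\frac{\ell_i^{\tstar}(\omega_{i,t})}{\ell_i^{\that}(\omega_{i,t})}.
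\]
Scalar functions and inequalities are applied to vectors coordinatewise.

\begin{definition}[Error probability]
The error probability of agent $i$ at date $T$ is $p_{i,T}:=\P(x_{i,T}\le0)$. Her \emph{error exponent} is $\lim_T-\frac1T\log p_{i,T}$, when this limit exists.
\end{definition}

\subsection{Definitions and Assumptions}

\subsubsection{Aggregation Functions and Their Duals}

For a rule $\psi$ of agent $i$, put $f(u):=\log\psi(e^u)$. The \emph{trust weights} are $a_{ij}:=\partial_jf(0)$. The \emph{logarithmic curvatures} are
\[
\kappa_{jl}:=-\frac{\partial_j\partial_lf}{\partial_jf\;\partial_lf},\qquad j\ne l\text{ in }\cN_i .
\]
We write $A_t=(a_{ij,t})$ for the trust matrix of the rules used in period $t$.

\begin{hypothesis}\label{H1}
Every rule is \emph{admissible}: it is $C^2$ and homogeneous of degree one, $\psi(\bone)=1$, its partial derivatives are positive for $j\in\cN_i$ and zero for $j\notin\cN_i$, and $|\kappa_{jl}|\le1$ everywhere.
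\end{hypothesis}

\begin{hypothesis}\label{H2}
The graph is strongly connected. For some $0<\underline a\le\bar a<1$ and $\lambda_t\in(0,1)$ with $t\lambda_t\to\infty$, we have $a_{ij,t}\ge\underline a\lambda_t$ for $j\in\cN_i\setminus\{i\}$ and $\sum_{j\ne i}a_{ij,t}\le\bar a\lambda_t$.
\end{hypothesis}

Attention is \emph{persistent} if $\inf_t\lambda_t>0$, and \emph{vanishing} if $\lambda_t$ is nonincreasing with limit $0$. The main examples of rules are the CES rules $(\sum_ja_{ij}z_j^\rho)^{1/\rho}$, $|\rho|\le1$, whose curvature is identically $\rho$. The values $\rho=1,0,-1$ give the DeGroot, log-linear and harmonic rules.

\begin{definition}[Duals and signs]
The dual of $\psi$ is $\psi^\dagger(z):=1/\psi(1/z)$. A rule is \emph{positive} if all its curvatures are everywhere $\ge0$, and \emph{negative} if they are everywhere $\le0$. A collection of rules is \emph{one-signed} if all are positive or all are negative.
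\end{definition}

Duality replaces $f$ by $g(u):=-f(-u)$. It preserves admissibility and trust weights, exchanges positive and negative rules, and sends the CES parameter $\rho$ to $-\rho$.

\begin{definition}[Agendas and mirrors]
A \emph{profile} gives one rule to each agent. An \emph{agenda} is a sequence of profiles, one for each period. Suppose that the periods $0,\dots,T-1$ are divided into consecutive \emph{sessions}. The \emph{mirror agenda} holds the sessions in the opposite order, keeps the order of the periods inside each session, and replaces every rule by its dual. Its error probabilities, for the same priors and signal laws, are denoted by $p^\dagger_{i,T}$.
\end{definition}

\subsubsection{Private Information and Initial Beliefs}

An agent is \emph{blind} if $\ell_i^{\that}=\ell_i^{\tstar}$, and \emph{informed} otherwise.

\begin{hypothesis}\label{H3}
The likelihoods have full support and some agent is informed. Signals are independent across agents and i.i.d.\ over time.
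\end{hypothesis}

\begin{hypothesis}\label{H4}
The priors are deterministic and give positive probability to both states.
\end{hypothesis}

Let $\Lambda_j(s):=\log\E e^{-sy_{j,1}}$. This convex function vanishes at $0$ and $1$. The \emph{Chernoff information} $\cC_j:=-\min_{s\in[0,1]}\Lambda_j(s)$ is the error exponent of agent $j$ when she listens to nobody. Hypotheses \ref{H1} to \ref{H4} are in force in all the theorems below.

\section{Mirror Symmetry, Error Exponents and the Least Reliable Rules}\label{sec:mirror}

In this section attention is persistent. Our main result is the following.

\begin{theorem}[Mirror theorem]\label{thm:mirror}
There are constants $C$ and $T_0$ such that, for every one-signed agenda of length $T\ge T_0$, divided into $m$ sessions of at most $N$ periods each,
\[
\bigl|\log p_{i,T}-\log p^\dagger_{j,T}\bigr|\le C(N+m)\qquad\text{for all }i,j\in\cN .
\]
The constants depend only on $n$, the likelihoods, the priors and a lower bound on the nonzero trust weights.
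\end{theorem}

\begin{proof}See Appendix~\ref{app:mirror}.\end{proof}

The rules may differ across agents and change in every period. When they change less often, the mirror is plain time reversal. Call a run of periods with the same profile a \emph{stage}. Cutting each stage into sessions of at most $\lceil\sqrt T\rceil$ periods gives the following.

\begin{corollary}\label{cor:stages}
If a one-signed agenda $(\psi_{i,t})$ of length $T\ge T_0$ has $r$ stages, its error probabilities and those of the agenda $(\psi^\dagger_{i,T-1-t})$ agree up to a factor $e^{C(\sqrt T+r)}$.
\end{corollary}

For a single stage there is nothing to reverse, and we can identify the exponent.

\begin{theorem}[Common exponent]\label{thm:exponent}
Let $(\psi_i)$ be a fixed profile of positive rules and $g_i(u)=-\log\psi_i(e^{-u})$. Define $\xi_0=0$ and $\xi_{t+1}=g(\xi_t)+y_{t+1}$. The limit
\[
\Lambda(s):=\lim_{t\to\infty}\frac1t\log\E\exp\bigl(-s\min_j\xi_{j,t}\bigr)
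\]
exists for $s\ge0$. Under both $(\psi_i)$ and $(\psi_i^\dagger)$, every agent has error exponent $\cI:=-\inf_{s\ge0}\Lambda(s)$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:exponent}.\end{proof}

The process $\xi$ describes the positive society when it is confident and right, and also the negative society when it is confident and wrong. Now fix a trust matrix $A$ with stationary probability vector $v$, and write $\cI(\rho)$ for the exponent when all agents use the CES rule with parameter $\rho$.

\begin{theorem}[Least reliable rules]\label{thm:worst}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $0<K\le1$. For every agenda with $A_t\equiv A$ and curvatures in $[-K,K]$, of any signs,
\[
\liminf_{T\to\infty}-\tfrac1T\log p_{i,T}\;\ge\;\cI(K)=\cI(-K).
\]
In particular, $\cI(\rho)$ is even and nonincreasing in $|\rho|$.
\item The harmonic and DeGroot rules satisfy $\;0<\cI(-1)=\cI(1)<\sum_jv_j\cC_j$.
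\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:worst}.\end{proof}

If all agents have the same Chernoff information, part (ii) says that harmonic pooling makes each of them exponentially more likely to be wrong than she would be alone. This holds on every network and for every choice of fixed weights.

\section{Vanishing Attention and Weak Signals}\label{sec:limits}

Theorem~\ref{thm:mirror} requires persistent attention and curvature of one sign. We now relax each requirement in turn.

Put $\Sigma_T:=\sum_{t<T}\lambda_t$, and let $\cB$ be the set of blind agents. When $\cB\neq\emptyset$ and $a_{ij,t}=\lambda_tq_{ij}$ for $j\ne i$, define the matrix $Q$ on $\cB$ by $Q_{ii}=\sum_{j\in\cN\setminus\{i\}}q_{ij}$ and $Q_{ij}=-q_{ij}$. Let $1-\gamma$ be the spectral radius of the nonnegative matrix $I-Q$. By strong connectivity, $0<\gamma\le\bar a$. The number $\gamma$ is the slowest rate at which a random walk with jump rates $q_{ij}$ escapes from the blind agents.

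\begin{theorem}[Vanishing attention]\label{thm:vanishing}
Suppose that attention is vanishing.
\begin{enumerate}[label=(\roman*)]
\item Suppose that nobody is blind and that, for some $\kappa_0>0$, either all curvatures in the agenda are $\ge\kappa_0$ or all are $\le-\kappa_0$. Then every agent has error exponent
\[
\cI_0:=-\min_{s\in[0,1]}\max_j\Lambda_j(s)\;\le\;\min_j\cC_j .
\]
\item Suppose that somebody is blind, that $a_{ij,t}=\lambda_tq_{ij}$ for $j\neq i$, and that all agents use the CES rule with parameter $\rho\ne0$. Then, for every informed agent $i$,
\[
\lim_{T\to\infty}\frac{-\log p_{i,T}}{\Sigma_T}=\frac{\gamma}{|\rho|}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}See Appendix~\ref{app:vanishing}.\end{proof}

Thus the harmonic rule with vanishing attention gives everyone at least the learning rate of the best informed agent, and at most the error exponent of the least informed one. In (ii) the limit does not even depend on how precise the informed agents' signals are.

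We turn to weak signals. Let the priors be uniform, fix $\ell_i^{\tstar}$, and set $\ell_i^{\that}=(1-\eps\chi_i)\ell_i^{\tstar}$. Here $\chi_i$ is a function of the signal with mean $0$ and variance $\sigma_i^2$ under $\P$, and some $\sigma_i$ is positive. Consider a profile with trust matrix $A$, stationary vector $v$ and Hessians $H_i:=\nabla^2f_i(0)$. With $\chi^{(u)}$ independent copies of $(\chi_i)_i$, define
\[
h:=\tfrac12\sum_iv_i\sigma_i^2,\quad
\sigma^2:=\sum_iv_i^2\sigma_i^2,\quad
\bar\kappa:=\tfrac12\sum_iv_i\E[d^\top H_id],\quad
d:=\sum_{u\ge0}(A^u-\bone v^\top)\chi^{(u)} .
\]
We call $\bar\kappa$ the \emph{net curvature}. Duality preserves $h$ and $\sigma$ and changes the sign of $\bar\kappa$.

\begin{theorem}[Weak signals]\label{thm:weak}
Consider an agenda made of $r$ stages with arbitrary fixed admissible profiles and lengths $\lfloor\tau_1/\eps^2\rfloor,\dots,\lfloor\tau_r/\eps^2\rfloor$, and take the stages as sessions. Let $\tau=\sum_l\tau_l>0$ and let $T$ be the total length. For all agents $i$ and $j$,
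\[
\lim_{\eps\to0}p_{i,T}=\lim_{\eps\to0}p^\dagger_{j,T}=\P(X_\tau\le0),
\]
where $X_0=0$, $W$ is a Brownian motion, and
\begin{equation}\label{eq:sde}
dX_s=\bigl(h-\bar\kappa\tanh(X_s/2)\bigr)\,ds+\sigma\,dW_s
\end{equation}
with the coefficients of the current stage. If $r=1$, the limit is at least its value for $\bar\kappa=0$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:weak}.\end{proof}

In this limit, a society whose members' curvatures cancel is as reliable as a log-linear one with the same weights, and no fixed profile with those weights does better.

\section{Applications and Examples}\label{sec:examples}

\subsection{The CES family on the complete graph}

Let $a_{ij}=1/n$. All agents then hold the same belief after aggregation, so $\xi_t$ is a scalar random walk up to a bounded term. For $\rho\ne0$, Theorem~\ref{thm:exponent} gives
\[
\cI(\rho)=-\min_{s\ge0}\ \log\E\Bigl[\Bigl(\frac1n\sum_je^{-|\rho|y_{j,1}}\Bigr)^{s/|\rho|}\Bigr],
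\]
while $\cI(0)=-\min_s\sum_j\Lambda_j(s)$ is the exponent of an observer who sees all signals. On the other hand, Lemma~\ref{lem:sandwich} below and the law of large numbers give the almost sure learning rate
\[
\lim_{t\to\infty}\frac{x_{i,t}}t=-\frac1\rho\,\E\log\Bigl(\frac1n\sum_je^{-\rho y_{j,1}}\Bigr).
\]
The learning rate is monotone in $\rho$, whereas the error exponent is even in $\rho$.

\subsection{An illustrative example: a committee with a deadline}

We adapt the committee of \cite{source} to two states. Six members give equal weight to everyone, and each receives binary signals that are correct with probability $0.7$. The expectations above are sums of seven terms, and Table~\ref{tab} reports their values. The harmonic committee gains confidence almost eight times as fast as the DeGroot committee. Both have an error exponent of about one fifth of that of a single member.

\begin{table}[ht]
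\centering
\begin{tabular}{lcccc}
\toprule
& No communication & DeGroot & Log-linear & Harmonic\\
\midrule
Learning rate & 0.339 & 0.069 & 0.339 & 0.543\\
Error exponent & 0.087 & 0.017 & 0.523 & 0.017\\
\bottomrule
\end{tabular}
\caption{Speed and reliability in a committee of six equally informed members.}\label{tab}
\end{table}

Suppose next that four of the six members are blind, and that $a_{ij,t}=\lambda_t/6$ for $j\ne i$, with $\lambda_t=\max(t,2)^{-0.3}$. Then $\gamma=1/3$. Under both the harmonic and the DeGroot rule, an informed member errs with probability
\[
\exp\bigl(-(\tfrac{10}{21}+o(1))\,T^{0.7}\bigr).
\]
Yet by \cite[Corollaries 1 and 2]{source}, the learning rate is at least $0.339$ under the first rule and zero under the second.

\section{Discussion and Future Work}\label{sec:discussion}

\paragraph{More than two states.} The proofs use the fact that a neighbor who believes more in one state believes less in the other. With three states this fails, and we do not know whether dual rules keep the same exponent.

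\paragraph{Mixed signs.} For societies that contain both positive and negative rules, we prove the symmetry only in the limit of weak signals. At fixed signal strength we have only the bound of Theorem~\ref{thm:worst}(i).

\paragraph{Size of the correction.} For fixed rules, Corollary~\ref{cor:stages} bounds the ratio $p_{i,T}/p^\dagger_{i,T}$ by $e^{O(\sqrt T)}$. Whether this ratio is bounded remains open.

\paragraph{Correlated observations.} We have kept the independence of signals across agents. It is suggested in \cite{source} that almost sure learning might not need it, but in their setting with several states it does. Take two DeGroot agents with weights $1/2$, uniform priors, and binary signals that are always opposite. Let the probability of a favorable signal be $1/2$ in the true state, and $2/3$ and $1/3$ in two false states. The two posteriors are always $(\frac13,\frac49,\frac29)$ and $(\frac13,\frac29,\frac49)$, in some order. Their average is the prior, so nobody learns.

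\section{Conclusion}\label{sec:conclusion}

The sign of the curvature strongly affects how fast a society becomes confident. In the settings studied here, reversing that sign, together with the order of the agenda, does not change the leading order of its error probability. The harmonic rule is therefore exactly as unreliable as the DeGroot rule on the exponential scale. Among CES rules with given weights, a group that must decide by a distant deadline obtains the best error exponent from the log-linear rule.

\appendix

\section{Appendix}\label{app:one}

In this appendix we prove Theorems~\ref{thm:mirror} to~\ref{thm:worst}. We write $\osc u:=\max u-\min u$, let $B$ be a bound on all $|y_{i,t}|$, and put $b:=1+\|x_0\|_\infty$. The \emph{worst signal profile} $\omega^-$ gives each agent $j$ a signal that minimizes $y_j$. The minimum $y_j^-$ is negative for informed agents and zero for blind ones. By Hypothesis~\ref{H3}, $\omega^-$ has probability $\varpi>0$. The constant $C$ may change from line to line.

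\subsection{The dynamics of the log-odds}

Put $x\up:=\log(1+e^x)$ and $x\dn:=-\log(1+e^{-x})$. Both are increasing functions of $x$, and $x\up+x\dn=x$. Since $\log\mu_t(\tstar)=x_t\dn$ and $\log\mu_t(\that)=-x_t\up$, the update reads
\begin{equation}\label{eq:F}
x_{i,t+1}=F_{i,t}(x_t)+y_{i,t+1},\qquad F(x):=f(x\dn)+g(x\up).
\end{equation}
The map $F$ is monotone and odd. The maps $f$ and $g$ are monotone, vanish at $0$, and commute with the addition of constants. In particular, they lie between $\min$ and $\max$. The Hessian of $f$ has zero row sums, so
\begin{equation}\label{eq:hess}
u^\top(\nabla^2f)\,u'=\sum_{j<l}\kappa_{jl}\,\partial_jf\,\partial_lf\,(u_j-u_l)(u'_j-u'_l).
\end{equation}
For a positive rule and its dual, $f$ and $g$ will always refer to the positive rule. The two maps \eqref{eq:F} are then
\[
F^+(x)=f(x\dn)+g(x\up),\qquad F^-(x)=g(x\dn)+f(x\up).
\]

\begin{lemma}\label{lem:sandwich}
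For a positive rule with weights $a=(a_j)$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $g(x)\le a\cdot x\le f(x)$ and $g(x)\le g(x\dn)+g(x\up)\le F^\pm(x)\le f(x)$.
\item If $\min x\ge r$, then $F^+(x)\le g(x)+e^{-r}$ and $F^-(x)\ge f(x)-e^{-r}$.
\item If $\max x\le-r$, then $F^+(x)\ge f(x)-e^{-r}$ and $F^-(x)\le g(x)+e^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:hess}, $f$ is convex, which gives $g(x)\le a\cdot x\le f(x)$. The coordinates of $x\up$ and $x\dn$ are ordered in the same way, so \eqref{eq:hess} also gives
\[
f(x)-f(x\up)-f(x\dn)=\int_0^1\!\!\int_0^1(x\up)^\top\,\nabla^2f(sx\up+s'x\dn)\,x\dn\,ds\,ds'\ge0 .
\]
Applied to $-x$, this reads $g(x)\le g(x\up)+g(x\dn)$. Together with $g\le f$, these inequalities prove (i). If $\min x\ge r$, then $-e^{-r}\le x\dn\le0$ and $x\le x\up\le x+e^{-r}$, which gives (ii). Part (iii) follows because $F^\pm$ is odd.
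\end{proof}

For $K\in(0,1]$ let $g^K(x):=-K^{-1}\log\sum_ja_je^{-Kx_j}$, the map $g$ of the CES rule with parameter $K$. The next lemma uses a rescaled form of the concavity argument of \cite{molavi}.

\begin{lemma}\label{lem:power}
If $|\kappa|\le K$, then $f(x)$, $g(x)$ and $F(x)$ lie in $[\,g^K(x),\,-g^K(-x)\,]$. If $\kappa\ge K$, then $g\le g^K$.
\end{lemma}

\begin{proof}
The function $\Psi(z)=\psi(z^{1/K})^K$ is homogeneous of degree one. Hence the symmetric matrix $(z_jz_l\,\partial_j\partial_l\Psi)$ has zero row sums. Its off-diagonal entries are $\Psi\,\partial_jf\,\partial_lf\,(1-\kappa_{jl}/K)$. So $\Psi$ is concave if $\kappa\le K$ and convex if $\kappa\ge K$. Comparing $\Psi$ with its tangent plane $a\cdot z$ gives $g\ge g^K$ in the first case and $g\le g^K$ in the second.

If $|\kappa|\le K$, the same argument for the dual gives $f\ge g^K$. Then $F(x)\ge g^K(x\dn)+g^K(x\up)\ge g^K(x)$, by Lemma~\ref{lem:sandwich}(i) for the CES rule. The upper bounds follow on replacing $x$ by $-x$.
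\end{proof}

\subsection{Proof of Theorem~\ref{thm:mirror}}\label{app:mirror}

Let $\alpha>0$ bound the nonzero trust weights from below. Of the agenda and its mirror, one is negative and the other positive. Number the sessions so that the negative society holds them in the order $1,\dots,m$ and the positive society in the order $m,\dots,1$. We couple the two societies by giving them the same signals in session $k$, whose length is $N_k\le N$.

Let $\Phi_k^\pm$ be the monotone map that sends the log-odds before session $k$ to those after it. Over the same session, run the recursions $\xi\mapsto g_t(\xi)+y_{t+1}$ and $\xi\mapsto f_t(\xi)+y_{t+1}$ from $0$. Let $U_k$ and $V_k$ be the smallest coordinates of their respective final values. Then $|U_k|,|V_k|\le BN_k$. Put $R_0:=(B+1)N$.

\begin{lemma}[One session]\label{lem:session}
There are constants $D\ge1$ and $\eta>0$, depending only on $n$, $\alpha$ and the likelihoods, such that both recursions always have $\osc\xi\le D-1$. Moreover, for every real $c$, all coordinates of $\Phi^\pm_k(c\bone)-c\bone$ are
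\begin{enumerate}[label=(\alph*)]
\item between $U_k$ and $V_k+D$;
\item at most $U_k+D$ if $\pm c\ge R_0$, and at least $V_k-1$ if $\pm c\le-R_0$;
\item at most $D-\eta N_k$ if every signal profile in the session is replaced by $\omega^-$.
\end{enumerate}
\end{lemma}

\begin{proof}
A product of $n$ trust matrices has all entries at least $\alpha^n$. Since $\min\xi\le g_t(\xi)\le A_t\xi$, the first recursion satisfies $\osc\xi_{t+n}\le(1-\alpha^n)\osc\xi_t+2nB$. Hence $\osc\xi_t\le2nB\alpha^{-n}$. The second recursion is symmetric. With $D\ge1+2nB\alpha^{-n}$, part (a) follows from Lemma~\ref{lem:sandwich}(i).

If $|c|\ge R_0$, then throughout the session all log-odds have the sign of $c$ and modulus at least $N$. By Lemma~\ref{lem:sandwich}, each step is within $e^{-N}$ of a step of $g$ when $\pm c>0$, and of a step of $f$ when $\pm c<0$. As $f$ and $g$ are monotone and commute with constants, these errors add up to at most $Ne^{-N}\le1$. This proves (b).

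For (c), Lemma~\ref{lem:power} with $K=1$ gives $e^{x_{i,t+1}}\le e^{y_i^-}\sum_ja_{ij,t}e^{x_{j,t}}$. Let $M=\max x_t$ and let $j$ be informed. After one period, $1-e^{x_j-M}\ge1-e^{y_j^-}$. After $n$ periods, $1-e^{x_i-M}\ge\alpha^{n-1}(1-e^{y_j^-})$ for every $i$. So $\max x$ never increases, and it falls by a fixed amount $n\eta>0$ every $n$ periods. It remains to take $D\ge n\eta$.
\end{proof}

Put $R:=R_0+BN+D+b$. We call a real sequence $w_0,\dots,w_m$ a \emph{witness} if $w_0\ge-b$, $w_m\le b$, and
\begin{equation}\label{eq:witness}
w_k-w_{k-1}\ge U_k\ \text{ for all }k,\qquad w_k-w_{k-1}\ge V_k-1\ \text{ whenever }w_{k-1}\ge R .
\end{equation}
The point of this notion is that it serves both societies.

\begin{lemma}\label{lem:witness}
If some agent of either society ends with $x_{i,T}\le0$, then a witness exists.
\end{lemma}

\begin{proof}
For the negative society, let $w_k$ be the smallest log-odds after $k$ sessions. Then $w_0\ge-b$ and $w_m\le0$, and \eqref{eq:witness} follows from monotonicity and Lemma~\ref{lem:session}(a),(b).

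For the positive society, let $-w_k$ be the smallest log-odds just before session $k$, and $-w_0$ the smallest final log-odds. Then $w_m\le b$ and $w_0\ge0$. Part (a) gives $-w_{k-1}\ge-w_k+U_k$. If $w_{k-1}\ge R$, this implies $w_k\ge R_0$, and part (b) with $c=-w_k$ gives $-w_{k-1}\ge-w_k+V_k-1$.
\end{proof}

Conversely, a witness can be turned into an error of both societies by changing few signals. Let $\mathcal W$ be the event that a witness exists. Let $\mathcal A$ be the event that all agents of both societies end with negative log-odds.

\begin{proposition}\label{prop:repair}
For $T\ge T_0$, we have $\P(\mathcal W)\le e^{C(N+m)}\,\P(\mathcal A)$.
\end{proposition}

\begin{proof}
Take $T_0>(b+D)/\eta$ and put
\[
L_1:=\frac{b+R+mD}{\eta},\qquad L_2:=\frac2\eta\bigl(2b+B(L_1+N)+m(D+1)+2R\bigr).
\]
Both are $O(N+m)$. If $T<L_1$, apply Lemma~\ref{lem:session}(c) to the whole horizon of each society. It shows that $T$ profiles $\omega^-$ produce $\mathcal A$, so $\P(\mathcal A)\ge\varpi^{L_1}$ and we are done. Assume now that $T\ge L_1$.

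\emph{Step 1: a sufficient condition for $\mathcal A$.} For a set $J$ of sessions, define $z_0=b$ and
\[
z_k-z_{k-1}=D+\begin{cases}-\eta N_k&\text{if }k\in J,\\ U_k&\text{if }k\notin J\text{ and }z_{k-1}\le-R,\\ V_k&\text{otherwise.}\end{cases}
\]
We claim that if $z_m\le-b$, then replacing all signal profiles in $J$ by $\omega^-$ produces $\mathcal A$.

In the negative society, Lemma~\ref{lem:session} and induction give $x\le z_k\bone$ after session $k$. So the final log-odds are at most $-b$.

In the positive society, we show by descending induction that $x\le-z_k\bone$ just before session $k$. This holds for $k=m$, because $-z_m\ge b$. Lemma~\ref{lem:session} with $c=-z_k$ then gives $x\le-z_{k-1}\bone$ after the session. In the middle case we use part (b), which applies because $-z_k\ge R-BN-D\ge R_0$. The final log-odds are at most $-z_0=-b$, and the claim follows.

\emph{Step 2: the choice of $J$.} Given a witness $w$, we scan $k=1,2,\dots$ in three phases.

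In the first phase we put every session in $J$, until their total length reaches $L_1$. At the end of this phase,
\[
z_k\le-R-(m-k)D,\qquad z_k-w_k\le2b+B(L_1+N)+kD .
\]

In the second phase we put session $k$ in $J$ exactly when $U_k>-\eta N_k/2$, until the sessions added in this phase have total length at least $L_2$. Every increment of $z$ is then at most $D$, so the first inequality persists, and the third case in the definition of $z$ never occurs. If the sessions run out during this phase, then $z_m\le-R\le-b$. Otherwise, note that the gap $z-w$ increases by at most $D$ in a session outside $J$, and by at most $D-\eta N_k/2$ in a session of $J$. By the choice of $L_2$, the phase ends with
\begin{equation}\label{eq:gap}
z_k-w_k\le-2R-(m-k)(D+1).
\end{equation}

In the third phase we add nothing to $J$. If \eqref{eq:gap} holds at $k-1$, then $z_{k-1}\le-R$ or $w_{k-1}\ge R$. In either case \eqref{eq:witness} shows that the gap increases by at most $D+1$. So \eqref{eq:gap} persists, and $z_m\le b-2R\le-b$.

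\emph{Step 3: counting.} We have found a set $J$ of total length at most $L:=L_1+L_2+2N$ whose replacement produces $\mathcal A$. For a fixed $J$ of such length, the event that its replacement produces $\mathcal A$ depends only on the signals outside $J$. It therefore has probability at most $\varpi^{-L}\P(\mathcal A)$. There are at most $2^m$ sets $J$, so $\P(\mathcal W)\le2^m\varpi^{-L}\P(\mathcal A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
By Lemma~\ref{lem:witness}, both $p_{i,T}$ and $p^\dagger_{j,T}$ lie between $\P(\mathcal A)$ and $\P(\mathcal W)$. Apply Proposition~\ref{prop:repair}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}\label{app:exponent}

\begin{proof}
Since $g$ is monotone and commutes with constants, $\min\xi_{t+t'}$ is at least $\min\xi_t$ plus an independent copy of $\min\xi_{t'}$. So $\log\E e^{-s\min\xi_t}$ is subadditive, and $\Lambda(s)$ exists and equals $\inf_t\frac1t\log\E e^{-s\min\xi_t}$. By Lemma~\ref{lem:sandwich}(i), $x_t\ge\xi_t-b\bone$ in both societies. Hence
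\begin{equation}\label{eq:chernoff}
p_{i,T}\le e^{sb}\,\E e^{-s\min\xi_T}\qquad(s\ge0),
\end{equation}
and $\limsup\frac1T\log p_{i,T}\le-\cI$.

For the converse, fix $N$ and take $m$ sessions of length $N$. The $U_k$ are i.i.d.\ copies of $\min\xi_N$, with finitely many values. Cram\'er's theorem \cite{dembo} gives
\[
\lim_{m\to\infty}\frac1m\log\P(U_1+\dots+U_m\le0)=\inf_{s\ge0}\log\E e^{-sU_1}\ge-N\cI .
\]
If the total is at most $0$, then the cyclic shift that starts just after a largest partial sum has all its partial sums at most $0$. If the partial sums of $(U_k)$ are all at most $0$, they form a witness. Since cyclic shifts preserve the law, $\P(\mathcal W)\ge\frac1m\P(\sum_kU_k\le0)$.

For general $T$, take $m=\lfloor T/N\rfloor$ and require the profile $\omega^-$ in the remaining periods, which keeps all log-odds negative. Proposition~\ref{prop:repair} gives $\liminf\frac1T\log p_{i,T}\ge-\cI-C/N$ for both societies. Let $N\to\infty$.
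\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

\begin{proof}
(i) By Lemma~\ref{lem:power}, $F\ge g^K$. So \eqref{eq:chernoff} holds with the process $\xi$ of the CES rule with parameter $K$. Theorem~\ref{thm:exponent} gives the rest.

(ii) For $K=1$, the vector $Z_t:=e^{-\xi_t}$ satisfies $Z_{i,t+1}=e^{-y_{i,t+1}}(AZ_t)_i$. By Lemma~\ref{lem:session}, its coordinates are within a factor $e^D$ of $Y_t:=v\cdot Z_t$. We have
\[
Y_{t+1}/Y_t=\sum_i\nu_ie^{-y_{i,t+1}},\qquad\nu_i:=v_i(AZ_t)_i/Y_t\ge v_ie^{-D},\qquad\sum_i\nu_i=1 .
\]
Given the past, this ratio has mean one and, by Hypothesis~\ref{H3}, is not constant. By compactness in $\nu$, the conditional mean of its square root is at most a constant less than one. Hence $\Lambda(1/2)<0$ and $\cI(1)>0$.

Since $\E Z_{i,t}=1$, we have $\Lambda(s)\ge0$ for $s\ge1$. Also $\Lambda$ is $B$-Lipschitz and $\Lambda(0)=0$. So $\cI(1)=-\Lambda(s)$ for some $s\in(0,1)$. By concavity,
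\[
\E\bigl[(AZ_t)_i^s\bigr]\ge\sum_ja_{ij}\E Z_{j,t}^s .
\]
Let $i_0$ be informed and let $l\ne i_0$ be one of her neighbors. Given all other signals, $|\xi_{i_0,t}-\xi_{l,t}|\ge c$ with probability at least $c$, for a constant $c>0$ and all $t\ge1$. All coordinates of $Z_t$ are within a constant factor of $Y_{t-1}$. By strict concavity, the last display therefore holds for $i=i_0$ with an extra factor $e^{c'}$ on the right, where $c'>0$ does not depend on $t$. Concavity of the logarithm now gives
\[
\log\E Z_{i,t+1}^s\ge\Lambda_i(s)+\sum_ja_{ij}\log\E Z_{j,t}^s+c'\,\bone_{\{i=i_0\}} .
\]
Multiply by $v_i$, sum over $i$ and iterate. We obtain $\Lambda(s)\ge\sum_iv_i\Lambda_i(s)+c'v_{i_0}>-\sum_iv_i\cC_i$.
\end{proof}

\section{Appendix}\label{app:two}

\subsection{Proof of Theorem~\ref{thm:vanishing}}\label{app:vanishing}

Under vanishing attention, $\Sigma_T=o(T)$. Since $t\lambda_t\to\infty$, we also have $\log T=o(\Sigma_T)$ and $\log(1/\lambda_T)=O(\log T)$. In both parts of the theorem the curvature has one sign and modulus at least some $\kappa_0\in(0,1]$.

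\begin{lemma}\label{lem:local}
For $T\ge2$, $t<T$ and $j\in\cN_i$, put $c_{ij,t}:=C\lambda_t$ if $j=i$ and $c_{ij,t}:=C\log T$ otherwise. For a suitable constant $C$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $F^+_{i,t}(x)\le\max(x_j,-1)+c_{ij,t}$ for all $x$.
\item $F^-_{i,t}(x)\le x_j+c_{ij,t}$ whenever $\max x\le b$.
\item In the negative society, if $n\le t\le T$ and $\max x_u\le b$ for all $u<t$, then $\osc x_t\le\Delta_T$, where $\Delta_T=O(\log T)$ is deterministic.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:power}, $g_{i,t}(u)\le u_j+\kappa_0^{-1}\log(1/a_{ij,t})\le u_j+c_{ij,t}/2$ for all $u$. We also have $f_{i,t}(u)\le\max u$ and
\[
f_{i,t}(u)\le\log\sum_la_{il,t}e^{u_l}\le u_i+\lambda_te^{\max u-u_i}.
\]
So $f_{i,t}(u)\le u_j+c_{ij,t}/2$ whenever $\max u-u_j\le b+2$. For (a), we may assume $x_j\ge-1$ by monotonicity, and then $u=x\dn$ meets this condition. For (b), $u=x\up$ meets it. For (c), apply (b) along walks of length $n$ to get $\max x_t\le\min x_{t-n}+O(\log T)$, and note that $\min x_t\ge\min x_{t-n}-nB$.
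\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vanishing}(i)]
\emph{Upper bound on $p_{i,T}$.} For $s\in(0,1]$, Lemma~\ref{lem:power} with $K=1$ gives
\[
e^{-sx_{i,t+1}}\le e^{-sy_{i,t+1}}\Bigl(e^{-sx_{i,t}}+\lambda_t^s\sum_{j\ne i}e^{-sx_{j,t}}\Bigr).
\]
So $\max_i\E e^{-sx_{i,t}}$ is multiplied in period $t$ by at most $(1+n\lambda_t^s)e^{\max_j\Lambda_j(s)}$. It follows that $\limsup\frac1T\log p_{i,T}\le-\cI_0$.

\emph{Lower bound.} The function $(s,\nu)\mapsto\sum_j\nu_j\Lambda_j(s)$ is convex in $s\in[0,1]$ and linear in the probability vector $\nu$. It has a saddle point $(s,\nu)$, with value $-\cI_0<0$. Then $0<s<1$ and $\sum_j\nu_j\Lambda_j'(s)=0$.

Fix a small $\delta>0$. Put $\eta_1:=\min_j|y_j^-|>0$, $t_1:=\lceil4\delta T/\eta_1\rceil$ and $t_2:=T-t_1$. Divide $[t_1,t_2]$ into a fixed number $M>2B/\delta$ of rounds, of equal length up to rounding. Choose a deterministic walk $(j_t)_{t_1\le t\le t_2}$ with $j_t\in\cN_{j_{t+1}}$ that moves $O(1)$ times and spends a fraction $\nu_j$ of each round at $j$, up to $O(1)$ periods. Let $G$ be the event that all partial sums of $(y_{j_t,t})_{t_1<t\le t_2}$ lie in $[-\delta T,\delta T]$.

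Tilt the law of each $y_{j_t,t}$ by the density $e^{-sy-\Lambda_{j_t}(s)}$, so that its mean becomes $-\Lambda'_{j_t}(s)$. Each round then has mean $O(1)$, and each partial sum has mean at most $\delta T/2+O(1)$ in modulus. By Kolmogorov's inequality, the tilted probability of $G$ tends to one. Undoing the tilt gives $\P(G)\ge e^{-\cI_0T-\delta T-O(1)}$.

Require, in addition to $G$, the profile $\omega^-$ in the first and last $t_1$ periods. This costs a factor $\varpi^{2t_1}$, and each such period lowers $\max x$ by at least $\eta_1$. In particular, $\max x_{t_1}\le b-4\delta T$. We check that every agent errs when $T$ is large.

In the negative society, Lemma~\ref{lem:local}(b),(c) and induction give $x_{j_t,t}\le-3\delta T+o(T)$ and $\max x_t<0$ for $t_1\le t\le t_2$. The last $t_1$ periods keep $\max x$ negative.

In the positive society, Lemma~\ref{lem:local}(a) along the walk gives $x_{j_{t_2},t_2}\le2\delta T+o(T)$. Applied along walks of length $n$, it then gives $\max x_{t_2+n}\le3\delta T$. The remaining periods bring $\max x$ below zero.

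Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vanishing}(ii)]
Put $K=|\rho|$, so that $g=g^K$. The restriction of $A_t$ to $\cB$ is $I-\lambda_tQ$. Vectors indexed by $\cB$ are extended by zero to $\cN$.

\emph{Upper bound on $p_{i,T}$.} Fix $0<\gamma'<\gamma$. The row vector $\pi':=\bone^\top(Q-\gamma'I)^{-1}$ is positive on $\cB$ and satisfies $\pi'Q\ge\gamma'\pi'$. Fix $s\in(1/2,1)$, and put $r:=s/K$ and $\vartheta:=\min(r,1)>1/2$. For nonnegative random variables, $\|Z\|:=(\E Z^r)^{\vartheta/r}$ is subadditive, homogeneous of degree $\vartheta$, and multiplicative over independent factors.

Let $Z_t:=e^{-Kx_t}$. By Lemma~\ref{lem:power}, $Z_{j,t+1}\le e^{-Ky_{j,t+1}}(A_tZ_t)_j$. For informed $j$ we have $\|e^{-Ky_{j,t}}\|<1$, because $\Lambda_j(s)<0$. Put $\beta_t:=\|\pi'Z_t\|$ and $\iota_t:=\sum_{j\notin\cB}\|Z_{j,t}\|$. For some $\varrho<1$ and all large $t$,
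\[
\beta_{t+1}\le(1-\vartheta\gamma'\lambda_t)\beta_t+C\lambda_t^\vartheta\iota_t,\qquad
\iota_{t+1}\le\varrho\,\iota_t+C\lambda_t^\vartheta\beta_t .
\]
Let $S_t:=\beta_t+\frac{2C}{1-\varrho}\lambda_t^\vartheta\iota_t$. Since $\lambda_t$ is nonincreasing and $\lambda_t^{2\vartheta}=o(\lambda_t)$,
\[
S_{t+1}\le\bigl(1-(\vartheta\gamma'-o(1))\lambda_t\bigr)S_t .
\]
As $\log(1/\lambda_T)=o(\Sigma_T)$, we get $p_{i,T}\le\iota_T^{r/\vartheta}\le\exp(-(r\gamma'-o(1))\Sigma_T)$. Let $s\to1$ and $\gamma'\to\gamma$.

\emph{A run of misleading signals.} Let $-\hat h<0$ be the mean of $y_{i,t}$ in state $\that$. Fix $0<\delta<\hat h/2$ and put
\[
L:=\Bigl\lceil\frac{(1+\delta)\gamma\Sigma_T}{K(\hat h-2\delta)}\Bigr\rceil=o(T).
\]
Consider $L$ signals of agent $i$, listed in a prescribed order. Let $G$ be the event that all partial sums of $y_i+\delta$ are negative and that $|\sum y_i+\hat hL|\le\delta L$. A random walk with negative drift stays negative forever with positive probability. So in state $\that$ the event $G$ has probability at least some $c>0$ for large $L$, and a change of measure gives $\P(G)\ge ce^{-(\hat h+\delta)L}$. On $G$,
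\begin{equation}\label{eq:run}
\textstyle\sum(y_i+\delta)\le-(1+\delta)\gamma\Sigma_T/K .
\end{equation}
We place this run at the end for the positive society, and near the beginning for the negative one. Let $\pi$ be a probability vector on $\cB$ with $\pi Q=\gamma\pi$, which exists by the Perron--Frobenius theorem.

\emph{Lower bound for $\rho>0$.} Now let $\tilde x_t:=\max(x_t,\log T)$ and $Z_t:=e^{-K\tilde x_t}$. For blind $l$, monotonicity and Lemma~\ref{lem:sandwich}(ii) give $x_{l,t+1}\le g_{l,t}(\tilde x_t)+1/T$. The right side is at least $\log T$, so it also bounds $\tilde x_{l,t+1}$. Therefore
\begin{equation}\label{eq:pi}
\pi Z_{t+1}\ge e^{-K/T}(1-\gamma\lambda_t)\,\pi Z_t .
\end{equation}
Whatever the signals, it follows that $\min x_t\le(\gamma/K+o(1))\Sigma_T$ for all $t\le T$. Lemma~\ref{lem:local}(a) along a walk of length $n$ gives the same bound for $x_{i,T-L}$. In the last $L$ periods, for large $T$, it gives
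\[
x_{i,t+1}\le\max(x_{i,t},-1)+y_{i,t+1}+\delta .
\]
If the last $L$ signals of agent $i$, listed backwards, satisfy $G$, then this recursion and \eqref{eq:run} yield $x_{i,T}<0$. Thus $p_{i,T}\ge\P(G)$.

\emph{Lower bound for $\rho<0$.} Require the profile $\omega^-$ in the first $t_1:=\lceil\delta\Sigma_T\rceil$ periods. Then $\max x\le b$ during these periods. For large $T$, Lemma~\ref{lem:local}(b) gives
\[
x_{i,t_1}\le b+C\Sigma_{t_1}-|y_i^-|t_1\le-\Delta_T-\log T .
\]
Require $G$ for the next $L$ signals of agent $i$, listed forwards. By Lemma~\ref{lem:local}(b),(c) and induction, $\max x_t\le-\log T$ from $t_1$ to $t_2:=t_1+L$. By \eqref{eq:run}, also $\max x_{t_2}\le-(1+\delta)\gamma\Sigma_T/K$.

After $t_2$ we impose nothing. As long as $\max x_t\le-\log T$, Lemma~\ref{lem:sandwich}(iii) gives \eqref{eq:pi} with $Z_t=e^{-Kx_t}$. Iterating from $t_2$ yields
\[
\min x_{t+1}\le-(\delta\gamma/K-o(1))\Sigma_T\le-\Delta_T-\log T .
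\]
Lemma~\ref{lem:local}(c) then gives $\max x_{t+1}\le-\log T$, so the induction continues up to $T$. Thus $p_{i,T}\ge\varpi^{t_1}\P(G)$.

In both cases, letting $\delta\to0$ gives $\limsup(-\log p_{i,T})/\Sigma_T\le\gamma/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

\begin{proof}
\emph{Expansion near consensus.} We work within one stage and count time from its start. Put $\Pi:=I-\bone v^\top$ and write $x=\bar x\bone+e$, with $\bar x=v\cdot x$ and $e=\Pi x$. Since $f_i$ is $C^2$ and commutes with constants,
\[
f_i(u)=(Au)_i+\tfrac12u^\top H_iu+o\bigl((\osc u)^2\bigr),\qquad H_i\bone=0 .
\]
Let $\mu=1/(1+\exp(-\bar x))$. Up to multiples of $\bone$, we have $x\up=\mu e+O(|e|^2)$ and $x\dn=(1-\mu)e+O(|e|^2)$. As $(1-\mu)^2-\mu^2=-\tanh(\bar x/2)$, equation \eqref{eq:F} gives
\begin{equation}\label{eq:taylor}
F_i(x)=(Ax)_i-\tfrac12\tanh(\bar x/2)\,e^\top H_ie+o(|e|^2),
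\end{equation}
uniformly in $\bar x$. Also $y_{i,t}=\eps\chi_{i,t}+\frac12\eps^2\chi_{i,t}^2+O(\eps^3)$, where $\chi_{i,t}:=\chi_i(\omega_{i,t})$.

\emph{Convergence.} By \eqref{eq:taylor}, $e_{t+1}=\Pi Ae_t+\eps\Pi\chi_{t+1}+O(|e_t|^2+\eps^2)$. The matrix $\Pi A$ has spectral radius less than one, so it contracts some norm by a factor $\varrho<1$. If $e_0=O(\eps)$, induction gives $e_t=O(\eps)$ for all $t$ when $\eps$ is small. Consequently
\[
e_t=\eps d_t+O(\eps^2+\eps\varrho^t),\qquad d_t:=\sum_{u\ge0}A^u\Pi\chi_{t-u},
\]
where $(\chi_t)$ is extended to a two-sided i.i.d.\ sequence. The condition $e_0=O(\eps)$ passes from each stage to the next, and the change of $v$ between stages changes $\bar x$ by $O(\eps)$. With $\Gamma(d):=\frac12\sum_iv_id^\top H_id$, we obtain
\[
\bar x_{t+1}-\bar x_t=\eps\,v\cdot\chi_{t+1}+\eps^2\Bigl(\tfrac12\sum_iv_i\chi_{i,t+1}^2-\Gamma(d_t)\tanh(\bar x_t/2)+o(1)+O(\varrho^t)\Bigr).
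\]
The sequences $\frac12\sum_iv_i\chi_{i,t}^2$ and $\Gamma(d_t)$ are bounded, stationary and ergodic, with means $h$ and $\bar\kappa$. Cut time into windows of $L$ periods. In each window $\bar x$ varies by $O(L\eps)$, and the window averages of both sequences converge in $L^1$ to their means as $L\to\infty$. So replacing the sequences by their means changes the partial sums of the increments by a quantity that tends to zero in probability, uniformly over the stage.

By Donsker's theorem, the rescaled sums of $\eps\,v\cdot\chi_t$ converge to $\int\sigma\,dW$. The drift in \eqref{eq:sde} is Lipschitz, so Gronwall's inequality shows that $\bar x_T$, and hence each $x_{i,T}$, converges in law to $X_\tau$. The drift is bounded and $\sigma>0$, so $X_\tau$ has no atoms by Girsanov's theorem. Therefore $p_{i,T}\to\P(X_\tau\le0)$. The same argument applies to the mirror agenda.

\emph{Symmetry.} For a fixed path of $M_s:=\int_0^s\sigma\,dW$, equation \eqref{eq:sde} is an integral equation with unique solutions forwards and backwards in time. Let $\tilde X$ be the solution with $\tilde X_\tau=0$. Solutions do not cross, so $X_\tau\le0$ if and only if $\tilde X_0\ge0$. The process $X^\dagger_s:=-\tilde X_{\tau-s}$ satisfies
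\[
X^\dagger_s=\int_0^s\bigl(h_{\tau-u}+\bar\kappa_{\tau-u}\tanh(X^\dagger_u/2)\bigr)\,du+(M_\tau-M_{\tau-s}).
\]
This is equation \eqref{eq:sde} for the mirror agenda, driven by the reversed Brownian motion. Since $\{X_\tau\le0\}=\{X^\dagger_\tau\le0\}$, the two limits agree.

\emph{One stage.} Here $X_\tau$ is an odd functional of the path $s\mapsto hs+\sigma W_s$. Its sign is therefore a test of drift $h$ against drift $-h$, with both error probabilities equal to $\P(X_\tau\le0)$. By the Neyman--Pearson lemma, this is at least the error $\P(h\tau+\sigma W_\tau\le0)$ of the likelihood ratio test, which is the value for $\bar\kappa=0$.
\end{proof}

\end{document}
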